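\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Enc}{Enc}
\newcommand{\exthd}[1]{\mathrm{ExThD}(#1)}
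\newcommand{\thd}[1]{\mathrm{ThD}(#1)}
\newcommand{\thdclosure}[1]{\mathrm{ThD}\big(\overline{#1}\big)}
\newcommand{\smin}[1]{\mathfrak{s}_{\min}(#1)}
\newcommand{\gapetd}[1]{\textsc{Gap-Extended-Threshold-Dimension}$(#1)$\xspace}
\newcommand{\gapstar}[1]{\textsc{Gap-Minimum-Star-Number}$(#1)$\xspace}
\newcommand{\gapmono}[2]{\textsc{Gap-Monochromatic-Clique}$_{#1}(#2)$\xspace}
\newcommand{\robust}[1]{\textsc{Gap-Robust-Clique}$(#1)$\xspace}
\newcommand{\problembox}[4]{%
\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Problem:} #1\\ \textbf{Input:} #2\\ \textbf{YES Case:} #3\\ \textbf{NO Case:} #4
\end{minipage}}\end{center}}

\allowdisplaybreaks

\title{On the Complexity of Approximating Extended Threshold Dimension:\\ A Sharp Transition at Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the complexity of approximating the \emph{Extended threshold dimension} of an explicitly given hypothesis class, for every constant approximation ratio. The gap problem is $\Pi_2$-complete for every ratio below $2$, and NP-complete for every ratio that is at least $2$. The transition is polynomially sharp: on inputs of size $N$, the $\Pi_2$-hardness holds for ratio $2 - N^{-c}$, where $c > 0$ is an absolute constant. The same results hold for the \emph{minimum star number}. Manurangsi (2026) had shown that computing the Extended threshold dimension exactly is NP-hard and co-NP-hard, and had asked for a completeness result.

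Our main tool is a gap theorem for cliques at the second level of the polynomial hierarchy. It also implies that, for every fixed $q \ge 2$, approximating the size of the largest monochromatic clique that is unavoidable in $q$-colorings of the vertices of a graph is $\Pi_2$-complete for constant ratios below $q$, and NP-complete for constant ratios at least $q$.
\end{abstract}

\section{Introduction}

Let $\cX$ be a finite set and let $\cH \subseteq \{0,1\}^{\cX}$ be a non-empty hypothesis class. The \emph{Threshold dimension} $\thd{\cH}$ is the largest $d$ for which some $x_1, \dots, x_d \in \cX$ and $t_0, \dots, t_d \in \cH$ satisfy $t_i(x_j) = \bone[j \le i]$. The \emph{closure} $\overline{\cH}$ consists of the pointwise conjunctions of non-empty subsets of $\cH$. For a \emph{shift} $f : \cX \to \{0,1\}$, we write $\cH^f = \{f \oplus h \mid h \in \cH\}$.

\begin{definition}[Extended Threshold Dimension~\cite{DFHS26}]
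The \emph{Extended threshold dimension} of $\cH$ is
\[
\exthd{\cH} = \min_{f : \cX \to \{0,1\}} \thdclosure{\cH^f}.
\]
\end{definition}

Dmitriev et al.~\cite{DFHS26} proved that this quantity governs the number of mistakes in online learning when the adversary may pass off the learner's earlier predictions as labels. Their closure algorithm takes a shift $f$, runs efficiently, and makes at most $\thdclosure{\cH^f}$ mistakes. The computational difficulty therefore lies in the choice of $f$.

Manurangsi~\cite{Man26} began the study of this difficulty. He proved that deciding whether $\exthd{\cH} \ge k$ is both NP-hard and co-NP-hard, noted that the problem belongs to $\Pi_2$, and left open whether it is complete for that class. He also ruled out polynomial-time $|\cX|^{o(1)}$-approximation under Gap-ETH.

The definition of $\exthd{\cH}$ contains two exponential searches: one over shifts, and one over witnesses for a given shift. The inapproximability in~\cite{Man26} comes entirely from the second search, and the gap instances built there can be decided with one call to a SAT solver. This leaves open how much the first search, which is what distinguishes the Extended threshold dimension, adds to the cost of approximation. How close to optimal can a shift be if it must be found with an NP oracle? How strong a lower bound on $\exthd{\cH}$ can be certified by a short proof? We show that, unless the polynomial hierarchy collapses, the answer to both questions is a factor of exactly two.

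\subsection{Our Results}

\paragraph{Extended Threshold Dimension.}
As in~\cite{Man26}, a class is given by its full binary matrix, and we let $N = |\cX| \cdot |\cH|$. Approximation within a ratio $\alpha \ge 1$ is captured by the following promise problem.

\problembox{\gapetd{\alpha}}{A class $\cH \subseteq \{0,1\}^{\cX}$ and an integer $k \ge 0$.}{$\exthd{\cH} > \alpha k$.}{$\exthd{\cH} \le k$.}

Our main theorem classifies this problem for all constant ratios.

\begin{theorem} \label{thm:main}
For every constant $\alpha \ge 1$, \gapetd{\alpha} is
\begin{itemize}
\item $\Pi_2$-complete if $\alpha < 2$, and
\item NP-complete if $\alpha \ge 2$.
\end{itemize}
Moreover, there is a constant $c > 0$ such that the problem is $\Pi_2$-hard for $\alpha = 2 - N^{-c}$.
\end{theorem}

All of our reductions are deterministic and many-one. The question of~\cite{Man26} is the case $\alpha = 1$. The same threshold governs the search for a good shift.

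\begin{corollary} \label{cor:shift}
A shift $f$ with $\thdclosure{\cH^f} \le 2 \cdot \exthd{\cH}$ can be computed in polynomial time with an NP oracle. If the factor $2$ can be replaced by $2 - N^{-c}$, with $c$ as in \Cref{thm:main}, then $\mathrm{PH} = \mathrm{P}^{\mathrm{NP}}$.
\end{corollary}

\paragraph{Minimum Star Number.}
The star number was introduced in the study of active learning~\cite{HY15}. Its minimum over all centers, denoted by $\smin{\cH}$ (see \Cref{def:chain}), is the least VC dimension of a generalized intersection-closed class that contains $\cH$~\cite{Han24}. Let \gapstar{\alpha} be the above problem with $\smin{\cH}$ in place of $\exthd{\cH}$.

\begin{theorem} \label{thm:star}
All statements of \Cref{thm:main} also hold for \gapstar{\alpha}.
\end{theorem}

\paragraph{Monochromatic Cliques.}
Our reductions pass through graphs. For a graph $G = (V,E)$ and $W \subseteq V$, let $\omega_G(W)$ be the size of a largest clique inside $W$. We consider the following problem, in which a large clique either appears in every dense set of vertices, or else all large cliques can be split almost evenly at once.

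\problembox{\robust{\eps}}{An $n$-vertex graph $G$ and an integer $k \ge 1$.}{$\omega_G(W) \ge k$ for every set $W$ of at least $\eps n$ vertices.}{The vertices can be ordered so that every set $I$ of consecutive vertices satisfies $\omega_G(I) \le (|I|/n + \eps)k$.}

\begin{theorem} \label{thm:robust}
There is a constant $c_0 \in (0,1)$ such that \robust{n^{-c_0}} is $\Pi_2$-hard.\footnote{The two cases are disjoint once $n^{-c_0} < 1/3$. Here and below we only consider sufficiently large instances.}
\end{theorem}

Let $\mu_q(G)$ be the largest $k$ such that every coloring of the vertices of $G$ with $q$ colors has a monochromatic $k$-clique. Rutenburg~\cite{Rut86} proved that deciding $\mu_2(G) < k$, known as \emph{generalized graph coloring}, is $\Sigma_2$-complete. Let \gapmono{q}{\alpha} be the problem of distinguishing $\mu_q(G) > \alpha k$ (YES) from $\mu_q(G) \le k$ (NO).

\begin{theorem} \label{thm:mono}
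For every fixed integer $q \ge 2$ and constant $\alpha \ge 1$, \gapmono{q}{\alpha} is $\Pi_2$-complete if $\alpha < q$, and NP-complete if $\alpha \ge q$. It is also $\Pi_2$-hard to distinguish $\mu_{\lfloor n^{c_0} \rfloor}(G) \ge k$ from $\mu_2(G) < k$.
\end{theorem}

\paragraph{Techniques and Related Work.}
The upper bound at ratio $2$ comes from rounding a linear program over fractional shifts. For the matching lower bound, we need instances in which no actual shift can imitate the fractional shift that is $1/2$ everywhere. This is an obstacle for the usual way of amplifying a gap: if a point is given weight by copying it, then a shift can assign $0$ to half of the copies and $1$ to the rest. We use two Ramsey-type constructions to prevent such splitting (\Cref{lem:spread,lem:graph-to-class}).

The closest earlier result that we know of is by Mossel and Umans~\cite{MU02}. They showed that the VC dimension of a class described by a \emph{circuit} is $\Sigma_3$-hard to approximate within $2 - \eps$, while factor-$2$ approximation is in AM. Our first step, which uses list decoding to create a gap for a succinctly described set family, is in the spirit of that work and of Umans~\cite{Uma99}. The remaining steps carry this gap, almost without loss, to an explicit graph and then to an explicit matrix. For explicit graphs, Ko and Lin~\cite{KL95} earlier proved second-level hardness of approximation for a different min-max clique problem.

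\section{Preliminaries}

We write $[m] = \{1, \dots, m\}$ and identify subsets of $[m]$ with strings in $\{0,1\}^m$. Logarithms are in base two, and graphs are simple. A promise problem belongs to a complexity class if some language in the class contains all of its YES instances and none of its NO instances.

\subsection{Chains and Stars}

\begin{definition}[Chains and Stars] \label{def:chain}
A sequence $(x_1,y_1), \dots, (x_d,y_d) \in \cX \times \{0,1\}$ is a \emph{chain} of $\cH$ if there are \emph{generators} $g_1, \dots, g_{d+1} \in \cH$ such that
\[
g_i(x_i) \ne y_i \quad \text{for all } i \in [d], \qquad g_i(x_j) = y_j \quad \text{for all } 1 \le j < i \le d+1.
\]
It is a \emph{star} if the generators can be chosen so that $g_i(x_j) = y_j$ for all $j \ne i$. It \emph{follows} a function $\phi : \cX \to \{0,1\}$ if $y_j = \phi(x_j)$ for all $j$. Let $\ch(\phi)$ and $\st(\phi)$ be the maximum lengths of a chain and of a star that follow $\phi$. The \emph{minimum star number}~\cite{Han24} is $\smin{\cH} = \min_\phi \st(\phi)$.
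\end{definition}

Chains are the sequences that underlie the eluder dimension; see~\cite{Han24}. The generators of a chain are pairwise distinct, and so are its points. Every subsequence of a chain is a chain: keep the corresponding generators together with $g_{d+1}$. The same is true of stars.

Applying \cite[Lemma 1]{Man26} to $\cH^f$ gives the following.

\begin{lemma}[\cite{Man26}] \label{lem:chain}
For every shift $f$, we have $\thdclosure{\cH^f} = \ch(\bone \oplus f)$. In particular, $\exthd{\cH} = \min_\phi \ch(\phi) \ge \smin{\cH}$.
\end{lemma}

Each of the statements $\exthd{\cH} > k$, $\smin{\cH} > k$ and $\mu_q(G) > k$ says that every labeling admits a short, efficiently checkable witness. Hence the three corresponding gap problems are in $\Pi_2$ for all $\alpha \ge 1$.

\subsection{Codes and PCPs}

We use list decoding of Reed--Solomon codes in the following form.

\begin{theorem}[\cite{GS99}] \label{thm:gs}
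Given a finite field $\F$, an integer $\nu \ge 1$ and a set $D \subseteq \F^2$, one can list in time $\poly(|\F|, \nu)$ all polynomials $p$ of degree at most $\nu$ such that $(u,p(u)) \in D$ for more than $\sqrt{\nu |D|}$ values of $u$.
\end{theorem}

We also use PCPs of proximity. A \emph{test} on a string is a list of positions together with a truth table on the bits in these positions.

\begin{theorem}[\cite{BGHSV06,DR06}] \label{thm:pcpp}
Fix a constant $\kappa > 0$. Given a nondeterministic circuit $C$ with $\ell \le |C|$ inputs and a number $\theta \in (0,1/2]$, one can construct in time $\poly(|C|, 1/\theta)$ a list of $T$ tests on a string $(y,\pi)$, where $y \in \{0,1\}^\ell$, with the following properties.
\begin{itemize}
\item $T$ is a power of two, and each test reads $O(\log(1/\theta))$ bits.
\item If $C$ accepts $y$, then $(y,\pi)$ passes all tests for some $\pi$.
\item If $(y,\pi)$ passes more than $\theta T$ tests, then $C$ accepts a string within Hamming distance $\kappa \ell$ of $y$.
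\end{itemize}
\end{theorem}

This theorem is usually stated for deterministic circuits and $\theta = 1/2$, and the form above follows in a standard way. For a nondeterministic circuit, repeat $y$ until it is longer than the witness, and apply the deterministic version with proximity $\kappa/2$ to the circuit which checks that the copies are equal and that the witness is valid. Queries to the copies are answered by $y$, and the witness becomes part of $\pi$. Repetition along an expander walk~\cite{IZ89} then lowers the error to $\theta$ with $O(\log(1/\theta))$ queries and $O(\log(1/\theta))$ additional random bits.

Finally, for NP-hardness we need the inapproximability of Maximum Clique.

\begin{theorem}[\cite{FGLSS96,AS98}] \label{thm:clique}
For every constant $\beta \ge 1$, it is NP-hard to distinguish $\omega_G(V) > \beta k$ from $\omega_G(V) \le k$, given a graph $G = (V,E)$ and an integer $k \ge 1$.
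\end{theorem}

\section{Factor-Two Approximation in NP}

We start with the upper bound. The rounding is the same one that makes CNF satisfiability easy when some assignment satisfies half of the literals in every clause; see~\cite{AGH17}.

\begin{lemma} \label{lem:upper}
\gapetd{2} and \gapstar{2} are in NP. Furthermore, a function $\phi$ with $\ch(\phi) \le 2 \cdot \exthd{\cH}$ can be computed in polynomial time with an NP oracle.
\end{lemma}

\begin{proof}
For $z \in [0,1]^{\cX}$, write $z(x,1) = z_x$ and $z(x,0) = 1 - z_x$. Let $\cP_k$ be the polytope of all $z \in [0,1]^{\cX}$ such that
\begin{equation} \label{eq:lp}
\sum_{j=1}^d z(x_j,y_j) \le k \qquad \text{for every chain } (x_1,y_1), \dots, (x_d,y_d) \text{ of } \cH.
\end{equation}

If $\ch(\phi) \le k$, then $\phi \in \cP_k$. Indeed, for $z = \phi$, the sum in \eqref{eq:lp} counts the indices with $y_j = \phi(x_j)$, and these indices form a chain that follows $\phi$. Conversely, given $z \in \cP_k$, choose $\phi$ such that $z(x,\phi(x)) \ge 1/2$ for all $x$. Then \eqref{eq:lp} gives $\ch(\phi) \le 2k$. Thus $\cP_k$ is non-empty in the NO case and empty in the YES case.

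If $\cP_k$ is empty, then by Helly's theorem some set of at most $|\cX|+1$ constraints from \eqref{eq:lp} already has no solution in $[0,1]^{\cX}$. These chains and their generators form a certificate of emptiness, which can be checked by linear programming. This proves membership in NP. The argument only used that chains have short certificates and are closed under taking subsequences, so it applies to stars as well.

For the last claim, an NP oracle can find a violated constraint of \eqref{eq:lp} for a given rational $z$, if there is one. The ellipsoid method~\cite{GLS88} then finds a point of $\cP_k$ or reports that there is none. Take the least integer $k \in \{0, \dots, |\cX|\}$ with $\cP_k \ne \emptyset$, and round a point of $\cP_k$ as above. Since $k \le \exthd{\cH}$, the result is as claimed.
\end{proof}

\section{\texorpdfstring{$\Pi_2$}{Pi2}-Hardness of Robust Clique}

In this section we prove \Cref{thm:robust}. We reduce from the following $\Pi_2$-complete problem~\cite{Wra76}: given a Boolean formula $\Psi(a,w)$ with $a \in \{0,1\}^\nu$, decide whether $\Psi(a,\cdot)$ is satisfiable for every $a$. If so, we call $\Psi$ \emph{true}.

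\subsection{From Formulas to Set Families}

For a non-empty family $\cF$ of subsets of $[m]$ and a set $S \subseteq [m]$, let
\[
\rk_{\cF}(S) = \max_{Z \in \cF} |Z \cap S|.
\]
We first obtain the desired gap with $\rk_{\cF}$ in place of the clique number.

\begin{lemma} \label{lem:family}
Let $1/\delta \ge 2$ be a power of two. Given $\Psi$, one can construct in time $\poly(|\Psi|, 1/\delta)$ a power of two $m \ge \delta^{-3}$ and a nondeterministic circuit that accepts a non-empty family $\cF$ of subsets of $[m]$, such that the following holds for $r = \delta m$.
\begin{itemize}
\item If $\Psi$ is true, then $\rk_{\cF}(S) \ge r$ whenever $|S| \ge \delta m$.
\item Otherwise, $[m]$ can be partitioned into $1/\delta$ sets $S$ of equal size, each with $\rk_{\cF}(S) \le (1+\delta)\delta r$.
\end{itemize}
\end{lemma}

\begin{proof}
We encode each assignment $a$ as a partition, using a concatenated code as in~\cite{STV01}. Let $\eta = \delta^3$, let $P$ be the least power of two with $P \ge 64\nu/\eta^4$, and let $\F$ be the field with $P$ elements. Put $m = P^3$ and identify $[m]$ with $\F^3$. Fix a map $\tau : \F \to [1/\delta]$ whose fibers have equal size. For $a \in \{0,1\}^\nu$ and $j \in [1/\delta]$, define
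\[
p_a(u) = \sum_{i=1}^{\nu} a_i u^i, \qquad S_{a,j} = \{(u,s,t) \in \F^3 \mid \tau(s \cdot p_a(u) + t) = j\}.
\]
For each $a$, the sets $S_{a,j}$ partition $[m]$ into parts of equal size. We say that $Z \subseteq [m]$ \emph{detects} $a$ if, for some $j$,
\begin{equation} \label{eq:detect}
|Z \cap S_{a,j}| > \delta |Z| + \eta m.
\end{equation}

We claim that the assignments detected by a given $Z$ can be listed in time $\poly(P)$. Fix $j$. For $y, u \in \F$, let
\[
\xi_y(s,t) = \bone[\tau(sy+t) = j] - \delta, \qquad \Delta(u,y) = \E_{s,t}\big[\bone[(u,s,t) \in Z] \cdot \xi_y(s,t)\big],
\]
where $s,t \in \F$ are uniform and independent. For $y \ne y'$, the pair $(sy+t, sy'+t)$ is uniform in $\F^2$. So the functions $\xi_y$ are pairwise orthogonal, and their norms are at most $1$. By Bessel's inequality, $\sum_y \Delta(u,y)^2 \le 1$ for every $u$. Hence the set $D = \{(u,y) \mid \Delta(u,y) \ge \eta/2\}$ has size at most $4P/\eta^2$.

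Inequality \eqref{eq:detect} says that $\E_u[\Delta(u,p_a(u))] > \eta$. Since $\Delta \le 1$, it implies that $(u,p_a(u)) \in D$ for more than $\eta P/2$ values of $u$. By the choice of $P$, we have $\sqrt{\nu|D|} \le \eta P/4$. Therefore $p_a$ appears in the list given by \Cref{thm:gs}. Running over all $j$ and checking \eqref{eq:detect} for every candidate proves the claim.

Now define
\[
\cF = \{Z \subseteq [m] \mid |Z| \le r, \text{ and } \Psi(a,\cdot) \text{ is satisfiable for every } a \text{ detected by } Z\}.
\]
This family contains $\emptyset$. A nondeterministic circuit of size $\poly(|\Psi|,1/\delta)$ recognizes it by computing the detected assignments and guessing a witness for each of them.

\paragraph{(Completeness)} If $\Psi$ is true, then $\cF$ contains every set of size $r$.

\paragraph{(Soundness)} Suppose that $\Psi(a,\cdot)$ is unsatisfiable. Then no $Z \in \cF$ detects $a$. Hence, for every $j$, we have $\rk_{\cF}(S_{a,j}) \le \delta r + \eta m = (1+\delta)\delta r$.
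\end{proof}

\subsection{From Set Families to Cliques}

Next we show that the cliques of an explicit graph can simulate $\rk_{\cF}$ on all sets $S$ simultaneously. We apply the construction of~\cite{FGLSS96} to $m$ PCPs of proximity that share their input.

\begin{lemma} \label{lem:embed}
Given a nondeterministic circuit that accepts a non-empty family $\cF$ of subsets of $[m]$, where $m \ge 2$, one can construct in polynomial time an integer $T \ge 1$, a set $A$ and a graph $G_0$ on $[m] \times A$ such that, for every $S \subseteq [m]$,
\[
T \cdot \rk_{\cF}(S) \le \omega_{G_0}(S \times A) \le T \cdot (\rk_{\cF}(S) + 1).
\]
\end{lemma}

\begin{proof}
Let $\Enc : \{0,1\}^m \to \{0,1\}^\ell$ be a polynomial-time computable code with distance greater than $2\kappa\ell$, for an absolute constant $\kappa > 0$~\cite{Jus72}. For each $i \in [m]$, construct a nondeterministic circuit $C_i$ that accepts exactly the strings $\Enc(Z)$ with $i \in Z \in \cF$. Apply \Cref{thm:pcpp} to each $C_i$ with $\theta = 1/m$. This gives tests on $(y,\pi_i)$, where $y$ is shared and $\pi_1, \dots, \pi_m$ use disjoint variables. By repeating lists and adding dummy variables, we may assume that every $i$ has the same number $T$ of tests, and that each test reads exactly $Q = O(\log m)$ distinct variables.

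Let $A = [T] \times \{0,1\}^Q$. We view a vertex $(i,\rho,\sigma)$ as the partial assignment that gives the values $\sigma$ to the variables of the $\rho$-th test of $i$. Two distinct vertices are adjacent in $G_0$ if each passes its own test and they agree on their common variables.

\paragraph{(Completeness)} Let $Z \in \cF$. Set $y = \Enc(Z)$ and, for each $i \in Z$, choose $\pi_i$ so that all tests of $i$ pass. The restrictions of this assignment to the tests of all $i \in Z \cap S$ form a clique of size $T|Z \cap S|$.

\paragraph{(Soundness)} Consider a clique in $S \times A$. We may assume that it has at least two vertices. Its vertices then belong to distinct tests, and a single assignment $(y,\pi_1,\dots,\pi_m)$ passes all of these tests. Let $S'$ be the set of $i \in S$ that contribute more than $T/m$ vertices. For every $i \in S'$, the string $y$ is within distance $\kappa\ell$ of $\Enc(Z_i)$ for some $Z_i \in \cF$ containing $i$. By the distance of the code, all of the $Z_i$ are equal. Hence $|S'| \le \rk_{\cF}(S)$, and the clique has at most $T|S'| + m \cdot T/m \le T(\rk_{\cF}(S)+1)$ vertices.
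\end{proof}

\subsection{From Unions of Fibers to Arbitrary Sets}

\Cref{lem:embed} only controls sets of the form $S \times A$. An arbitrary dense set could omit precisely the vertices that are consistent with valid proofs. The next lemma removes this possibility.

We place blow-ups of $G_0$ on the blocks of a geometry that has no triangles. Random constructions of this type are used to bound vertex Folkman numbers, notably by Dudek and R\"odl~\cite{DR11}. We need a version that is deterministic and that preserves the first coordinate of each vertex.

\begin{lemma} \label{lem:spread}
Let $1/\delta$ be a positive integer. Given a graph $G_0$ on $[m] \times A$, one can construct in time $\poly(m,|A|,1/\delta)$ a set $U$ and a graph $G$ on $[m] \times U$ with the following properties.
\begin{enumerate}
\item For $W \subseteq [m] \times U$, let $S_W$ be the set of all $i$ with $|W \cap (\{i\} \times U)| \ge \delta |U|$. Then $\omega_G(W) \ge \omega_{G_0}(S_W \times A)$.
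\item For every $S \subseteq [m]$, we have $\omega_G(S \times U) \le \omega_{G_0}(S \times A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $P$ with $8m|A|/\delta \le P \le 16m|A|/\delta$, and let $\F = \F_P$. Fix a map $\varrho : \F \to A$ under which every element of $A$ has at least $8m/\delta$ preimages. Let $U = \F^8$. We regard $[m]$ as a subset of $\F$, so that the vertices of $G$ are the points $x \in \F^9$ with $x_1 \in [m]$.

For $t \in \F$, let $\Lambda_t \subseteq \F^9$ be the span of the three vectors
\begin{align*}
\be_t &= (1,\ t,\ t^2,\ 0,\ 0,\ 0,\ 0,\ 0,\ 0), \\
\bv_t &= (0,\ 0,\ 0,\ 1,\ t,\ t^2,\ 0,\ 0,\ 0), \\
\bw_t &= (0,\ t^3,\ t^4,\ t^5,\ t^6,\ t^7,\ 1,\ t,\ t^2).
\end{align*}
For any three distinct values of $t$, the resulting nine vectors are linearly independent. Indeed, in a vanishing linear combination, the last three coordinates form a Vandermonde system that forces the coefficients of the $\bw_t$ to be zero. The first six coordinates then do the same for the $\be_t$ and the $\bv_t$. Thus the sum of any three, or any two, of the subspaces $\Lambda_t$ is direct.

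Let $\lambda_t(x) = x_4 - t^5 x_7$, so that $\lambda_t(\be_t) = \lambda_t(\bw_t) = 0$ and $\lambda_t(\bv_t) = 1$. Define
\[
\psi_t : [m] \times U \to [m] \times A, \qquad \psi_t(x) = \big(x_1, \varrho(\lambda_t(x))\big).
\]
Two distinct vertices $x,x'$ are adjacent in $G$ if, for some $t$, we have $x - x' \in \Lambda_t$ and the vertices $\psi_t(x), \psi_t(x')$ are adjacent in $G_0$. Such a $t$ is unique, and we call it the \emph{type} of the edge.

\paragraph{(Completeness)} We prove the first property. Fix $i \in S_W$. Let $F : \F^8 \to \{0,1\}$ be the indicator of $W$ on $\{i\} \times U$, and let $\beta \ge \delta$ be its mean. Let $\bw'_t \in \F^8$ be $\bw_t$ without its first coordinate, and put
\[
F_t(u) = \E_{\gamma \in \F}[F(u + \gamma \bw'_t)].
\]
The Fourier expansion of $F_t$ consists of those terms of the expansion of $F$ whose frequency $\zeta \in \F^8$ satisfies $\langle \zeta, \bw'_t \rangle = 0$. The coordinates of $\bw'_t$ are the monomials $1, t, \dots, t^7$. So, for each $\zeta \ne 0$, this equation holds for at most $7$ values of $t$. By Parseval's identity,
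\[
\E_{t,u}\big[(F_t(u) - \beta)^2\big] = \sum_{\zeta \ne 0} |\widehat{F}(\zeta)|^2 \cdot \Pr_t[\langle \zeta, \bw'_t \rangle = 0] \le \frac{7\beta}{P}.
\]
It follows that
\begin{equation} \label{eq:miss}
\Pr_{t,u}[F_t(u) = 0] \le \frac{7}{\beta P} \le \frac{7}{\delta P}.
\end{equation}

Now choose $t \in \F$ and $x \in \{0\} \times \F^8$ uniformly and independently. For $i \in S_W$ and $s \in \F$, consider the line
\[
\ell_{i,s} = \{x + i\,\be_t + s\,\bv_t + \gamma\,\bw_t \mid \gamma \in \F\} \subseteq \{i\} \times U.
\]
For fixed $i,s,t$, the point $x + i\,\be_t + s\,\bv_t$ is uniform in $\{i\} \times U$. By \eqref{eq:miss}, each line misses $W$ with probability at most $7/(\delta P)$. There are at most $mP$ lines, so we can fix $t$ and $x$ for which at most $7m/\delta$ of them miss $W$.

On $\ell_{i,s}$, the map $\psi_t$ takes the constant value $(i, \varrho(\lambda_t(x) + s))$. Each element of $S_W \times A$ is therefore the value of at least $8m/\delta$ lines, and one of these lines meets $W$. In other words, every element of $S_W \times A$ has a $\psi_t$-preimage in $W \cap (x + \Lambda_t)$. Taking one such preimage for each vertex of a clique in $S_W \times A$ gives a clique of the same size in $W$.

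\paragraph{(Soundness)} We prove the second property. Along a triangle of $G$, the three differences are non-zero and sum to zero. If the three types were not all equal, then one type would occur exactly once, and directness would force the corresponding difference to be zero. So the edges of every triangle have the same type. Hence all edges of a clique with at least two vertices have a common type $t$. The map $\psi_t$ sends such a clique injectively to a clique of $G_0$, and it preserves first coordinates. Cliques with one vertex satisfy the bound trivially.
\end{proof}

\subsection{Putting Things Together}

\begin{proof}[Proof of \Cref{thm:robust}]
By padding, we may assume that $|\Psi|$ exceeds any fixed constant. Let $1/\delta$ be the least power of two that is at least $|\Psi|$. Apply \Cref{lem:family,lem:embed,lem:spread} in turn, and output the graph $G$ together with $k = Tr$. The number of vertices $n = m|U|$ satisfies $1/\delta \le n \le \delta^{-C}$ for an absolute constant $C \ge 1$. Let $c_0 = 1/(2C)$. Then $\eps := n^{-c_0} \ge \sqrt{\delta} \ge 8\delta$.

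\paragraph{(Completeness)} Suppose that $\Psi$ is true, and let $|W| \ge \eps n \ge 2\delta n$. Since $|W|/n \le |S_W|/m + \delta$, we have $|S_W| \ge \delta m$. Therefore
\[
\omega_G(W) \ge \omega_{G_0}(S_W \times A) \ge T \cdot \rk_{\cF}(S_W) \ge k.
\]

\paragraph{(Soundness)} Suppose that $\Psi$ is not true, and take the partition from \Cref{lem:family}. For each part $S$, the set $S \times U$ has $\delta n$ vertices, and
\[
\omega_G(S \times U) \le T\big((1+\delta)\delta r + 1\big) \le (1+2\delta)\delta k,
\]
where we used $\delta^2 r = \delta^3 m \ge 1$. Order the vertices so that each of these sets is consecutive. A set $I$ of $\lambda n$ consecutive vertices meets at most $\lambda/\delta + 2$ of them. Hence
\[
\omega_G(I) \le (\lambda + 2\delta)(1+2\delta)k \le (\lambda + 8\delta)k \le (\lambda + \eps)k. \qedhere
\]
\end{proof}

We record what the two cases of \robust{\eps} mean for colorings, where $\eps = n^{-c_0} \ge 1/n$ and $q \le 1/\eps$. In the YES case, some color class has at least $\eps n$ vertices. In the NO case, we can use as color classes $q$ intervals of size at most $n/q + 1$. Thus
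\begin{equation} \label{eq:colors}
\text{YES:}\quad \mu_q(G) \ge k, \qquad\qquad \text{NO:}\quad \mu_q(G) \le (1/q + 2\eps)k.
\end{equation}

\begin{proof}[Proof of \Cref{thm:mono}]
Let $\alpha < q$ and $k' = \lfloor (1/q+2\eps)k \rfloor$. For large $n$ we have $\alpha k' < k$, so \eqref{eq:colors} shows that \gapmono{q}{\alpha} is $\Pi_2$-hard. The last statement of the theorem follows by using \eqref{eq:colors} with $\lfloor n^{c_0} \rfloor$ colors in the YES case and two colors in the NO case.

Now let $\alpha \ge q$. We have $\omega_G(V)/q \le \mu_q(G) \le \omega_G(V)$. So a clique with more than $qk$ vertices exists in the YES case and does not exist in the NO case, which places the problem in NP. The same inequalities and \Cref{thm:clique} with $\beta = q\alpha$ give NP-hardness.
\end{proof}

\section{From Monochromatic Cliques to Extended Threshold Dimension}

It remains to turn two-colorings into shifts. The next lemma does this for an arbitrary graph, with an arbitrarily small additive error.

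\begin{lemma} \label{lem:graph-to-class}
Given an $n$-vertex graph $G = (V,E)$ and $\eps \in (0,1]$, one can construct in time $\poly(n,1/\eps)$ an integer $L \ge 1$ and a class $\cH \subseteq \{0,1\}^{\cX}$ such that
\[
(\mu_2(G) - \eps)L \le \smin{\cH} \le \exthd{\cH} \le (\mu_2(G) + \eps)L.
\]
\end{lemma}

Each vertex of $G$ will be replaced by a block of points, namely the pairs of an $L$-element set. No matter how these pairs are labeled, one of the two labels supports a star of length almost $L$. Hence nothing is gained by splitting a block between the two labels. On non-edges we put a Hadamard pattern, which prevents a chain from using both endpoints heavily, whichever labels they have.

\begin{proof}[Proof of \Cref{lem:graph-to-class}]
Let $K$ be the least power of two with $K \ge 8n/\eps$. Put $M = K^2$ and $L = M^2$, and let $R = \F_2^{\log M} \times \F_2^{\log M}$, a vector space with $L$ elements. For $i \in R$, let $\bar{i} \in \F_2^{\log M}$ denote its first half. For a pair $e = \{s,t\} \in \binom{R}{2}$, where $s$ precedes $t$ lexicographically, let $\hat{e} = (\bar{s},\bar{t}) \in R$.

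The domain is $\cX = V \times \binom{R}{2}$. The class $\cH$ consists of the constant hypotheses $\bzero$ and $\bone$ and, for all $v \in V$, $b \in \{0,1\}$ and $i \in R$, the hypothesis
\[
h_{v,b,i}(u,e) =
\begin{cases}
b \oplus \bone[i \in e] & \text{if } u = v, \\
b & \text{if } \{u,v\} \in E, \\
\langle i, \hat{e} \rangle & \text{otherwise},
\end{cases}
\]
where the inner product is over $\F_2$. The construction takes time $\poly(n,1/\eps)$. The middle inequality of the lemma is part of \Cref{lem:chain}.

\paragraph{(Completeness)} We show that $\st(\phi) \ge (\mu_2(G) - \eps)L$ for every $\phi : \cX \to \{0,1\}$.

Fix $v \in V$. Say that $D \subseteq R$ is \emph{$b$-dominating} if every $i \in R \setminus D$ has a partner $i' \in D$ with $\phi(v,\{i,i'\}) = b$. For some $b$, there is a $b$-dominating set of size at most $M$; this is a case of an inequality of Jaeger and Payan~\cite{JP72}. To see it directly, split $R$ into $M$ groups of size $M$. If some group is $1$-dominating, we are done. Otherwise, for each group there is an element outside it whose pairs with all members of the group have label $0$. These at most $M$ elements form a $0$-dominating set.

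Let $\chi(v)$ be such a label $b$, and let $D_v$ be the corresponding set. The coloring $\chi$ has a monochromatic clique $V'$ of size $\mu_2(G)$, say of color $b$. For $v \in V'$ and $i \in R \setminus D_v$, let $e_{v,i}$ be the pair consisting of $i$ and its partner in $D_v$. All of the points $(v,e_{v,i})$ have label $b$ under $\phi$. Among these points, $h_{v,b,i}$ differs from $b$ only at $(v,e_{v,i})$. This is because $i$ lies in no other pair chosen for $v$, and all other vertices of $V'$ are adjacent to $v$. With the constant $b$ as the last generator, we obtain a star that follows $\phi$. Its length is at least
\[
\mu_2(G)(L - M) \ge \mu_2(G) L - nK^2 \ge (\mu_2(G) - \eps)L.
\]

\paragraph{(Soundness)} Let $\chi : V \to \{0,1\}$ be a coloring whose monochromatic cliques have size at most $\mu_2(G)$, and let $\phi(v,e) = \chi(v)$. We show that $\ch(\phi) \le (\mu_2(G) + \eps)L$.

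Consider a chain that follows $\phi$, with points $x_j = (u_j,e_j)$ for $j \in [d]$ and generators $g_1, \dots, g_{d+1}$. At most two indices have $g_j \in \{\bzero,\bone\}$. For every other $j \in [d]$, write $g_j = h_{v_j,b_j,i_j}$. The triples $(v_j,b_j,i_j)$ are distinct, since the generators are. We count these indices in three cases.

\medskip\noindent\textbf{Case I: $u_j \ne v_j$.}
Fix $u \ne v$ and $b$, and let $j_1 < \dots < j_s$ be the indices with $(u_j,v_j,b_j) = (u,v,b)$. If $\{u,v\} \in E$, then $s \le 1$. Otherwise $g_{j_1}$ and $g_{j_2}$ would both equal $b$ at $x_{j_1}$, where they must differ. If $\{u,v\} \notin E$, define
\[
\Gamma_t = \{i \in R \mid \langle i, \hat{e}_{j_{t'}} \rangle = \chi(u) \text{ for all } t' < t\}, \qquad t \in [s+1].
\]
The chain conditions give $i_{j_t} \in \Gamma_t \setminus \Gamma_{t+1}$ for $t \in [s]$. So $\Gamma_1 \supsetneq \dots \supsetneq \Gamma_s$ are non-empty affine subspaces of $R$, and $s \le \log L + 1$. In total, this case contains at most $2n^2(\log L + 1)$ indices.

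\medskip\noindent\textbf{Case II: $u_j = v_j$ and $b_j \ne \chi(v_j)$.}
Fix $v$, and let $j$ be the first such index with $v_j = v$. Every later such index $j'$ satisfies $g_{j'}(x_j) = \chi(v) \ne b_{j'}$, which means that $i_{j'} \in e_j$. So there are at most two later indices. In total, this case contains at most $3n$ indices.

\medskip\noindent\textbf{Case III: $u_j = v_j$ and $b_j = \chi(v_j)$.}
Let $J_v$ be the set of such indices with $v_j = v$. The elements $i_j$ for $j \in J_v$ are distinct, so $|J_v| \le L$. Also $i_j \in e_j$, because $g_j(x_j) \ne \chi(v)$. Let $B = 2K^3$, and call $v$ \emph{heavy} if $|J_v| \ge 2B$. We claim that the heavy vertices form a monochromatic clique.

Let $u \ne v$ be heavy. By symmetry, assume that the $B$-th smallest index of $J_u$ is less than the $B$-th smallest index of $J_v$. Let $J$ consist of the first $B$ indices of $J_u$, and let $J'$ consist of the last $B$ indices of $J_v$. All of $J$ precedes all of $J'$, so
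\begin{equation} \label{eq:heavy}
h_{v,\chi(v),i_{j'}}(u,e_j) = \chi(u) \qquad \text{for all } j \in J \text{ and } j' \in J'.
\end{equation}
Suppose that $\{u,v\} \notin E$. The $B$ distinct elements $i_j$ with $j \in J$ have at least $B/M = 2K$ distinct first halves. Since $i_j \in e_j$, the first half of $i_j$ is one of the two halves of $\hat{e}_j$. So there are at least $K$ distinct vectors $\hat{e}_j$ with $j \in J$, and their span has at least $K$ elements. The linear system
\[
\langle i, \hat{e}_j \rangle = \chi(u) \qquad (j \in J)
\]
therefore has at most $L/K = K^3 < B$ solutions $i \in R$. But by \eqref{eq:heavy}, the $B$ distinct elements $i_{j'}$ with $j' \in J'$ are all solutions, a contradiction. Hence $\{u,v\} \in E$, and now \eqref{eq:heavy} reads $\chi(v) = \chi(u)$. This proves the claim. It follows that this case contains at most $\mu_2(G)L + 2Bn$ indices.

\medskip
Since $K \ge 8n$, we have $\log L + 1 = 4\log K + 1 \le 2K$. Adding up the cases gives
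\[
d \le \mu_2(G)L + 4nK^3 + 4n^2K + 3n + 2 \le \mu_2(G)L + 5nK^3 \le (\mu_2(G) + \eps)L. \qedhere
\]
\end{proof}

We can now prove our main results.

\begin{proof}[Proof of \Cref{thm:main,thm:star}]
Both problems are in $\Pi_2$ for all $\alpha \ge 1$. By \Cref{lem:upper}, they are in NP for $\alpha \ge 2$.

For $\Pi_2$-hardness, take an instance $(G,k)$ of \robust{\eps} with $\eps = n^{-c_0}$. Apply \Cref{lem:graph-to-class} to $G$ with this $\eps$, and let $k' = \lfloor (1/2 + 3\eps)kL \rfloor$. By \eqref{eq:colors} with $q = 2$, and since $k \ge 1$, the NO case gives
\[
\smin{\cH} \le \exthd{\cH} \le k',
\]
while the YES case gives
\[
\exthd{\cH} \ge \smin{\cH} \ge (1-\eps)kL > (2 - 14\eps)k'.
\]
The matrix has size $N \le n^{C'}$ for an absolute constant $C'$. Let $c = c_0/(2C')$. For large $n$, we have $14\eps \le n^{-c_0/2} \le N^{-c}$. So both problems are $\Pi_2$-hard for $\alpha = 2 - N^{-c}$. Since $\eps \to 0$, they are also $\Pi_2$-hard for every constant $\alpha < 2$.

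For NP-hardness with a constant $\alpha \ge 2$, take an instance $(G,k)$ from \Cref{thm:clique} with $\beta = 6\alpha$. Apply \Cref{lem:graph-to-class} with $\eps = 1/2$, and let $k' = 2kL$. If $\omega_G(V) \le k$, then both parameters are at most $(k+1/2)L \le k'$. If $\omega_G(V) > 6\alpha k$, then $\mu_2(G) > 3\alpha k$, and both parameters exceed $(3\alpha k - 1/2)L \ge \alpha k'$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:shift}]
For the algorithm, take $\phi$ from \Cref{lem:upper} and output $f = \bone \oplus \phi$.

Suppose that ratio $\alpha = 2 - N^{-c}$ can be achieved in polynomial time with an NP oracle. Given an instance $(\cH,k)$, compute such a shift $f$, and then use the oracle to compute $\thdclosure{\cH^f}$. This value exceeds $\alpha k$ in the YES case and is at most $\alpha k$ in the NO case. By \Cref{thm:main}, we get $\Pi_2 \subseteq \mathrm{P}^{\mathrm{NP}}$, and hence $\mathrm{PH} = \mathrm{P}^{\mathrm{NP}}$.
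\end{proof}

\section{Conclusion and Open Questions}

We have shown that approximating the Extended threshold dimension or the minimum star number is $\Pi_2$-complete for constant ratios below two, and NP-complete for all larger constant ratios, including two itself. A narrow window remains at the boundary. Distinguishing $\exthd{\cH} \ge 2k+1$ from $\exthd{\cH} \le k$ is in NP, whereas our hardness result allows a deficit of $kN^{-c}$ below $2k$. Is the problem already $\Pi_2$-hard when the deficit is a constant, in analogy with~\cite{AGH17}? It would also be interesting to know whether the same transition occurs for classes of bounded VC dimension. The Hadamard patterns in \Cref{lem:graph-to-class} make the VC dimension of our classes grow logarithmically.

\end{document}
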